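# Sharing the Gaps: Sharp Treatment Effect Bounds with Ordered Bins

Claude

*Autonomous unpublished manuscript*

**Abstract.** A covariate that justifies mean independence is often reported only in ordered bins. Liu (2026) bounds the ATT and ATE in this setting under $c$-mean dependence, a restriction on cell means that is motivated by overlap and monotonicity in the underlying covariate. This paper derives the sharp joint identified set from restrictions on that covariate directly. With known overlap bounds and ordered outcome means, the cell biases range over an explicit polytope. For every $c\ge1$, it strictly tightens the $c$-mean-dependence interval in each interior cell where that interval is not a point. When selection is also ordered, the sharp set is described by a forward recursion and need not be convex. In smooth designs with $K$ bins, its width is of order $K^{-2}$, against $K^{-1}$ under $c$-mean dependence. For consecutive intervals, I obtain the limiting constants, closed-form bounds within a factor of two, and an algorithm with a guaranteed relative error.

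**JEL Classification:** C14, C21, C61

**Keywords:** Coarsening Bias, Partial Identification, Monotonicity, Overlap, Discretized Covariates

## 1 Introduction

Average treatment effects are commonly identified by assuming that potential outcomes are mean independent of treatment given a covariate $X$. Many data sets report only the bin $W$ that contains $X$, such as an income bracket or a test score group. Treated and untreated units in one bin can then differ in $X$, which biases their comparison. Liu (2026) bounds this bias under $c$-mean dependence, which places each counterfactual cell mean within the range of the observed means at most $c$ cells away. The main identification result there, Proposition 4, gives the sharp joint set for the average treatment effect on the treated (ATT) and the average treatment effect (ATE) under this restriction.

The argument for the restriction is made at the level of $X$. Mean independence, overlap, and a monotone outcome regression imply it with $c=1$ in interior cells (Liu, 2026, Proposition 5). The bounds retain only this implication. Attaining them requires part of a bin to contain no units from one treatment group, which overlap rules out. They also treat each cell separately, although two neighboring cells cannot both spread across the whole gap between their means. What do the assumptions on $X$ imply when none of this information is discarded?

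The first result answers this question when the overlap bounds are known. A bias in a cell forces the outcome regression to extend a certain distance above and below the cell mean. Ordered cells must fit these distances into the gap between their means. The resulting linear inequalities, together with one interval per cell, describe the identified set exactly. The result holds for any ordering of the cells, contains Liu's set for finitely many cells as a special case, and needs no extra condition at the end cells.

Second, I add ordered selection, which holds when the propensity score and the outcome regressions all increase in $X$. Cells must then share the gaps between their treatment odds as well. I show that a single pass through the cells decides whether a vector of biases is compatible with the data. The joint set for the ATT and ATE is no longer a parallelogram, and it can fail to be convex.

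Third, I measure the gain in smooth designs with $K$ bins. Under $c$-mean dependence, the width of the bounds is of order $K^{-1}$. Using overlap at level $\eta$ multiplies the leading constant by at most $1-2\eta$. Ordered selection reduces the order to $K^{-2}$, which is the order of the true bias.

The paper builds on work on coarsened confounders and on sensitivity analysis. Cochran (1968) studies the bias left by subclassification, and Ou and Nabi (2026) study discretization error when the fine variable is observed. Ogburn and VanderWeele (2013) and Gabriel, Peña and Sjölander (2022) give conditions, including monotonicity conditions, under which adjusting for a coarsened confounder reduces bias. Here the aim is to bound the bias that remains. Manski and Tamer (2002) and Asher, Novosad and Rafkin (2018) bound a monotone regression with an interval-valued regressor. The analysis of a single cell below is essentially known. It combines the covariance bounds of Hössjer and Sjölander (2022) with the sharp bounds of Dorn and Guo (2023) for the model of Tan (2006), and Zhang, Xu and Tan (2025) obtain such a combination when the ranges of the latent odds and outcome means are supplied by the researcher. In this paper, those ranges are unknown and restrict one another across cells. To my knowledge, the resulting identified sets and their rates are new.

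Section 2 sets up the model and studies one cell. Section 3 derives the identified sets and compares them with Liu's. Section 4 treats computation, Section 5 gives two illustrations, and Section 6 concludes. Proofs are in the Supplementary Material.

## 2 Sorting within Cells

### 2.1 Modeling Ordered Cells

The covariate $X$ takes values in a space partitioned into cells $A_1,\dots,A_K$, where $K\ge2$ and each cell has at least two points. Let $W=k$ when $X\in A_k$. The potential outcomes are integrable, and $Y=DY(1)+(1-D)Y(0)$. The distribution of $(Y,D,W)$ is known, while $X$ is unobserved. Define

$$
p_d(k):=\Pr(D=d,W=k)>0,\qquad m_d(k):=\mathrm E[Y\mid D=d,W=k],\qquad o_k:=\frac{p_1(k)}{p_0(k)},
$$

and $\pi_1:=\Pr(D=1)$. At the fine level, write $\mu_d(x):=\mathrm E[Y(d)\mid X=x]$, $e^*(x):=\Pr(D=1\mid X=x)$, and $O(x):=e^*(x)/(1-e^*(x))$.

The unknowns are the cell biases and their aggregates,

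$$
b_d(k):=\mathrm E[Y(d)\mid D=1,W=k]-\mathrm E[Y(d)\mid D=0,W=k],\qquad B_d:=\sum_k p_{1-d}(k)\,b_d(k).
$$

Let $\theta_{\rm ATT}$ and $\theta_{\rm ATE}$ be the averages of $m_1(W)-m_0(W)$ over treated units and over all units. The counterfactual cell means are $m_0(k)+b_0(k)$ and $m_1(k)-b_1(k)$. Hence, with $b:=(b_0,b_1)\in\mathbb R^{2K}$,

$$
(\tau_{\rm ATT},\tau_{\rm ATE})=T(b):=\left(\theta_{\rm ATT}-B_0/\pi_1,\ \theta_{\rm ATE}-B_0-B_1\right).\tag{1}
$$

Let $\underline m_{d,c}(k)$ and $\overline m_{d,c}(k)$ be the minimum and maximum of $m_d(j)$ over $|j-k|\le c$. Then $c$-mean dependence says that $b$ lies in the box $\mathcal C_c$ with sides

$$
C_{0,c}(k):=[\underline m_{0,c}(k),\overline m_{0,c}(k)]-m_0(k),\qquad C_{1,c}(k):=m_1(k)-[\underline m_{1,c}(k),\overline m_{1,c}(k)].
$$

Liu's Proposition 4 states that the sharp set under this restriction is the parallelogram $\mathcal I_c=T(\mathcal C_c)$.

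I place the restrictions on $X$ instead. Let $\prec$ be any relation on the cells such that $j\prec k$ implies $j<k$. The leading example is $\prec_c$, for an integer $c\ge1$, under which $j\prec_c k$ when $k-j\ge c$. For a binned vector covariate, $j\prec k$ may mean that cell $k$ is higher in every coordinate. Statements about $x$ hold outside a null set.

**Assumption 1 (Mean independence).** $\mathrm E[Y(d)\mid X,D]=\mu_d(X)$ for $d=0,1$.

**Assumption 2 (Overlap).** For known constants $0<\underline\omega_k\le o_k\le\overline\omega_k<\infty$, the odds satisfy $\underline\omega_k\le O(x)\le\overline\omega_k$ on $A_k$.

**Assumption 3 (Ordered outcome means).** If $j\prec k$, $x\in A_j$, and $x'\in A_k$, then $\mu_d(x)\le\mu_d(x')$ for $d=0,1$.

Assumption 2 covers $\eta\le e^*\le1-\eta$. It also covers the marginal sensitivity model of Tan (2006), with bounds $o_k/\Lambda$ and $\Lambda o_k$. For consecutive intervals, nondecreasing $\mu_0$ and $\mu_1$ satisfy Assumption 3 for every $\prec_c$. Thus, Assumptions 1–3 follow from the hypotheses of Liu's Proposition 5, with the overlap constant treated as known. A decreasing $\mu_d$ is handled by changing the sign of $Y(d)$. If only the ATT is of interest, all conditions on $Y(1)$ can be dropped.

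Some results use one more restriction.

**Assumption 4 (Ordered selection).** (a) If $j\prec k$, $x\in A_j$, and $x'\in A_k$, then $O(x)\le O(x')$. (b) $b_d(k)\ge0$ for all $d$ and $k$.

Part (b) is the monotone treatment selection of Manski and Pepper (2000), applied within cells. For consecutive intervals, both parts hold when $e^*$, $\mu_0$, and $\mu_1$ are nondecreasing. Liu's Corollary 3 uses monotone selection of this kind to sign the bias.

### 2.2 What a Bias Requires of a Cell

Suppose the odds in cell $k$ lie in $[l_k,u_k]$, where $0<l_k\le o_k\le u_k<\infty$. Define

$$
\alpha_0(k):=\frac{u_k}{o_k}-1,\quad \beta_0(k):=1-\frac{l_k}{o_k},\quad \alpha_1(k):=1-\frac{o_k}{u_k},\quad \beta_1(k):=\frac{o_k}{l_k}-1 .
$$

For $\alpha,\beta\ge0$, let

$$
\Phi_{d,k}(\alpha,\beta):=\inf_{t\in\mathbb R}\mathrm E\left[\alpha(Y-t)^++\beta(t-Y)^+\mid D=d,W=k\right].
$$

This function is identified, nondecreasing, and homogeneous of degree one. It vanishes when $\alpha\beta=0$. The outcome distribution limits the bias to

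$$
-\Phi_{d,k}\big(\beta_d(k),\alpha_d(k)\big)\le b_d(k)\le\Phi_{d,k}\big(\alpha_d(k),\beta_d(k)\big).\tag{2}
$$

For a bias satisfying (2), define the upward and downward *spreads*

$$
r^\uparrow_d(k):=\max\left\{\frac{b_d(k)}{\beta_d(k)},\frac{-b_d(k)}{\alpha_d(k)}\right\},\qquad r^\downarrow_d(k):=\max\left\{\frac{b_d(k)}{\alpha_d(k)},\frac{-b_d(k)}{\beta_d(k)}\right\}.
$$

Throughout, $0/0:=0$. By (2), a nonzero bias has positive denominators.

**Lemma 1 (Bias within one cell).** Fix $k$ and $[l_k,u_k]$.

(i) If Assumption 1 holds and $l_k\le O\le u_k$ on $A_k$, then, for $d=0,1$, inequality (2) holds and

$$
\operatorname*{ess\,sup}_{A_k}\mu_d\ge m_d(k)+r^\uparrow_d(k),\qquad \operatorname*{ess\,inf}_{A_k}\mu_d\le m_d(k)-r^\downarrow_d(k).\tag{3}
$$

(ii) Every pair $(b_0(k),b_1(k))$ satisfying (2) is generated by a distribution that reproduces the data in cell $k$, satisfies $(Y(0),Y(1))\perp D\mid X$ and $l_k\le O\le u_k$, and gives equality in (3) for both $d$. Under this distribution, $X$ takes at most two values in $A_k$.

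## 3 Sharp Bounds with Ordered Cells

### 3.1 Identification under Ordering

For odds ranges $(l,u)=(l_k,u_k)_{k\le K}$, let $\mathcal B(l,u)$ be the set of $b$ that satisfy (2) in every cell and

$$
r^\uparrow_d(j)+r^\downarrow_d(k)\le m_d(k)-m_d(j)\qquad\text{for all }j\prec k\text{ and }d=0,1.\tag{4}
$$

Inequality (4) says that two ordered cells share the gap between their means. The set $\mathcal B(l,u)$ is a product of two polytopes, one for each $d$.

Under ordered selection, the ranges must also fit together. The following recursion chooses them for a given $b\ge0$.

**Definition 1 (Admissible biases).** For $k=1,\dots,K$ in turn:

1. Set $l_k:=\max\{\underline\omega_k,\max_{j\prec k}u_j\}$. Stop if $l_k>o_k$.
2. Let $u_k$ be the smallest number in $[o_k,\overline\omega_k]$ such that, for $d=0,1$,
$$
b_d(k)\le\Phi_{d,k}\big(\alpha_d(k),\beta_d(k)\big),\qquad m_d(k)-\frac{b_d(k)}{\alpha_d(k)}\ge\max_{j\prec k}\left\{m_d(j)+\frac{b_d(j)}{\beta_d(j)}\right\}.
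$$
Stop if there is no such number.

A maximum over the empty set is $-\infty$. The vector $b\ge0$ is *admissible* if neither stopping rule is triggered, and $\mathcal B^+$ denotes the set of admissible vectors.

**Proposition 2 (Identified sets with ordered cells).**

(i) Under Assumptions 1–3, the identified set for $b$ is $\mathcal B:=\mathcal B(\underline\omega,\overline\omega)$. The identified set for $(\tau_{\rm ATT},\tau_{\rm ATE})$ is the parallelogram $T(\mathcal B)$.

(ii) Under Assumptions 1–4, the identified set for $b$ is $\mathcal B^+$, and the identified set for $(\tau_{\rm ATT},\tau_{\rm ATE})$ is $T(\mathcal B^+)$. The set $\mathcal B^+$ is compact and closed under lowering coordinates toward zero.

Both results are sharp. Each point of $\mathcal B$ or $\mathcal B^+$ arises from a distribution that satisfies the corresponding assumptions, reproduces the law of $(Y,D,W)$, and has $(Y(0),Y(1))\perp D\mid X$.

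In part (i), linear programs give the extreme values of $B_0$ and $B_1$. In part (ii), the bounds are $\theta_{\rm ATT}-\max B_0/\pi_1\le\tau_{\rm ATT}\le\theta_{\rm ATT}$ and $\theta_{\rm ATE}-\max(B_0+B_1)\le\tau_{\rm ATE}\le\theta_{\rm ATE}$, with maxima over $\mathcal B^+$.

Each set is nonempty exactly when it contains $b=0$. The only testable implications are therefore that the observed means are ordered and, in part (ii), that the observed odds are ordered.

### 3.2 Comparison with $c$-Mean Dependence

Liu's set is sharp for its own restriction, so a smaller set must use more of the model for $X$. The next result shows what that model adds.

**Corollary 3 (Relation to $c$-mean dependence).**

(i) If $c$-mean dependence is imposed as well, the identified sets for $b$ become $\mathcal B\cap\mathcal C_c$ and $\mathcal B^+\cap\mathcal C_c$. Suppose $\prec$ is empty and each conditional outcome distribution is unbounded in both directions. Then $T(\mathcal B\cap\mathcal C_c)=\mathcal I_c$ for all sufficiently wide overlap bounds.

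(ii) Let $\prec$ be $\prec_c$, and let $c<k\le K-c$. Every $b\in\mathcal B$ satisfies $b_d(k)\in\gamma_d(k)\,C_{d,c}(k)$, where

$$
\gamma_0(k):=1-\underline\omega_k/o_k<1,\qquad\gamma_1(k):=1-o_k/\overline\omega_k<1 .
$$

If one of these intervals $C_{d,c}(k)$ is not a point, $T(\mathcal B\cap\mathcal C_c)$ is a strict subset of $\mathcal I_c$.

Thus, $c$-mean dependence is redundant in interior cells. In the end cells, it can be false. If $m_0$ is increasing, it requires $b_0(K)\le0$, which fails whenever treated units sort upward in the top bin. Proposition 2 remains valid in that case.

### 3.3 Consecutive Intervals

In this subsection, $X$ is scalar, the cells are consecutive intervals, and $\prec$ is $\prec_1$. The overlap bounds $\underline\omega$ and $\overline\omega$ are common to all cells, and $o_k$ and $m_d(k)$ are nondecreasing in $k$. Put $o_0:=\underline\omega$ and $o_{K+1}:=\overline\omega$.

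Divide each gap at a cut point, with $s_k\in[o_k,o_{k+1}]$ for $0\le k\le K$ and $t_{d,k}\in[m_d(k),m_d(k+1)]$ for $1\le k<K$. Evaluate $\alpha_d(k)$ and $\beta_d(k)$ at the range $[s_{k-1},s_k]$, and define

$$
f_{d,k}:=\min\Big\{\alpha_d(k)\big(m_d(k)-t_{d,k-1}\big),\ \beta_d(k)\big(t_{d,k}-m_d(k)\big),\ \Phi_{d,k}\big(\alpha_d(k),\beta_d(k)\big)\Big\}.\tag{5}
$$

The terms involving $t_{d,0}$ and $t_{d,K}$ are omitted. Each of the first two terms is a product of an odds difference and an outcome difference. This product is the source of the faster rate below.

**Corollary 4 (Consecutive intervals).**

(i) A vector $b\ge0$ belongs to $\mathcal B^+$ if and only if some cut points give $b_d(k)\le f_{d,k}$ for all $d$ and $k$.

(ii) The set $\mathcal B^+$ remains sharp when $e^*$, $\mu_0$, and $\mu_1$ are required to be nondecreasing. The ATT and ATE intervals from Proposition 2(i) remain sharp when $\mu_0$ and $\mu_1$ are required to be nondecreasing.

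(iii) Suppose $Y$ is binary, and put $m_0(0):=0$ and $m_0(K+1):=1$. For $b_0\ge0$, consider two symmetric tridiagonal matrices indexed by $0,\dots,K$, both with $(k-1,k)$ entry $\sqrt{o_kb_0(k)}$. Diagonal entry $i$ of the first is $o_{i+1}-o_i$ for even $i$ and $m_0(i+1)-m_0(i)$ for odd $i$. In the second, the two cases are exchanged. Then $b_0$ is in the identified set under Assumptions 1–4 if and only if both matrices are positive semidefinite.

Part (ii) gives the sharp ATT and ATE intervals under the full monotonicity used in Liu's Proposition 5. Part (iii) rests on the classical link between chain sequences and tridiagonal matrices (Wall, 1948; Chihara, 1978).

The two potential outcomes use the same cut points $s_k$, and they may favor different ones. For example, let $K=4$ and $[\underline\omega,\overline\omega]=[1/4,4]$, with

$$
o=(1/4,1/2,2,4),\qquad m_0=(0,1,7,7),\qquad m_1=(0,0,6,7).
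$$

Let $Y=m_d(k)\pm6$ with equal probabilities, so that $\Phi_{d,k}(\alpha,\beta)=6\min\{\alpha,\beta\}$. By (5), only $b_0(2)$ and $b_1(3)$ can be positive. Their largest values are $2s_2-1$ and $2/s_2-1$, where $s_2\in[1/2,2]$. The identified set is therefore

$$
b_0(2)\ge0,\qquad b_1(3)\ge0,\qquad\big(1+b_0(2)\big)\big(1+b_1(3)\big)\le4 .
$$

By (1), the joint set for the ATT and ATE is not convex.

### 3.4 How Much Tighter Are the Bounds?

Consider the following smooth design.

**Assumption 5 (Smooth design).** $X$ is uniform on $[0,1]$ and is divided into $K$ equal bins. The functions $e^*$, $\mu_0$, and $\mu_1$ are continuously differentiable on $[0,1]$ with strictly positive derivatives, and $\eta<e^*<1-\eta$. The overlap bounds are $\underline\omega=1/\overline\omega=\eta/(1-\eta)$. Potential outcomes are $Y(d)=\mu_d(X)+\varepsilon_d$, where $\varepsilon_d$ is independent of $(X,D)$, has mean zero, and is unbounded in both directions.

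This assumption describes how the data are generated. The bounds do not use it. Write $w_0:=e^*$, $w_1:=1-e^*$, $h:=(\log O)'$, and

$$
\kappa:=\frac{1}{1-2\eta}\left(1-\frac{\eta(1-\eta)}{e^*(1-e^*)}\right)\in(0,1-2\eta].
$$

For a set $\mathcal S$ of bias vectors, let $B(\mathcal S)$ be the corresponding set of pairs $(B_0,B_1)$.

**Proposition 5 (Width of the identified sets).** Suppose Assumption 5 holds, fix an integer $c\ge1$, and let $\prec$ be $\prec_c$. As $K\to\infty$, the following hold, with limits in Hausdorff distance.

(i) $K\,B(\mathcal C_c)\to\prod_{d}[-a_d,a_d]$, where $a_d:=c\int_0^1w_d\,\mu_d'$.

(ii) $K\,B(\mathcal B)\to\prod_d[-\tilde a_d,\tilde a_d]$, where $\tilde a_d:=c\int_0^1\kappa\,w_d\,\mu_d'\le(1-2\eta)a_d$.

(iii) Both projections of $B(\mathcal B^+)$ have length of exact order $K^{-2}$. For $c=1$, $K^2B(\mathcal B^+)\to[0,H_0]\times[0,H_1]$, where

$$
\begin{aligned}
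H_0&:=\frac12\int_0^1w_0h\mu_0'+\frac{e^*(0)-\eta}{1-\eta}\,\mu_0'(0)+\frac{1-\eta-e^*(1)}{\eta}\,\mu_0'(1),\\
H_1&:=\frac12\int_0^1w_1h\mu_1'+\frac{e^*(0)-\eta}{\eta}\,\mu_1'(0)+\frac{1-\eta-e^*(1)}{1-\eta}\,\mu_1'(1).
\end{aligned}
$$

The true biases satisfy $K^2B_d\to\frac1{12}\int_0^1w_dh\mu_d'$.

Under ordered selection, the ratio of the sharp width to the width of Liu's bounds therefore tends to zero at rate $1/K$, for both the ATT and the ATE. The factor $1/2$ in $H_d$ is the gain from sharing gaps. Bounding each cell separately would double this term.

## 4 Computation

Return to the setting of Section 3.3. For $\lambda_0,\lambda_1\ge0$, define

$$
V:=\max_{b\in\mathcal B^+}(\lambda_0B_0+\lambda_1B_1).
$$

The ATT bound uses $\lambda=(1/\pi_1,0)$, and the ATE bound uses $\lambda=(1,1)$. This problem need not be convex, but it has two tractable approximations.

First, let $\overline b_d(k)$ be the value of (5) when cell $k$ receives its neighboring gaps in full. That is, $s_{k-1}=o_{k-1}$, $s_k=o_{k+1}$, $t_{d,k-1}=m_d(k-1)$, and $t_{d,k}=m_d(k+1)$. Put

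$$
\overline V:=\sum_{d,k}\lambda_d\,p_{1-d}(k)\,\overline b_d(k).
$$

Second, set $s_0=\underline\omega$ and $s_K=\overline\omega$. Restrict every other cut point to the fractions $1/(n+1),\dots,n/(n+1)$ of its gap, measuring odds gaps on the log scale. Let $V_n$ be the maximum of $\sum_{d,k}\lambda_dp_{1-d}(k)f_{d,k}$ over this grid, and let $L:=\max_{1\le k<K}\log(o_{k+1}/o_k)$.

**Proposition 6 (Computing the bounds).**

(i) $\overline V/2\le V\le\overline V$.

(ii) $V_n\le V\le(1+1/n)^2\exp\big(L/(n+1)\big)\,V_n$. Dynamic programming computes $V_n$ with $O(Kn^6)$ evaluations of (5), and with $O(Kn^4)$ when $\lambda_1=0$.

The relative error in part (ii) does not grow with $K$, and the upper inequality yields a valid outer bound for every $n$.

The overlap constants enter (5) only in the two end cells. If $\underline y\le Y\le\overline y$, then $\Phi_{d,k}(\alpha,\beta)\le\min\{\alpha(m_d(k)-\underline y),\beta(\overline y-m_d(k))\}$. In that case, $\overline V$ stays bounded as $\underline\omega\to0$ and $\overline\omega\to\infty$, so no sensitivity parameter has to be chosen.

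## 5 Illustrations

### 5.1 A Five-Cell Example

Let $Y$ be binary, $K=5$, and $\eta=1/3$. Set $p_0(k)=4/45$, $o_k=(k+2)/4$, and $m_0(k)=k/6$, with any nondecreasing $m_1$. Table 1 reports the bounds on the ATT. The rows marked "cell by cell" apply Lemma 1 to each cell with the widest ranges its neighbors allow, as an analysis based on existing single-cell bounds would.

**Table 1: Bounds on $150\,(\tau_{\rm ATT}-\theta_{\rm ATT})$**

| Restrictions | Bounds | Width |
|---|---|---|
| Assumptions 1–2 | $[-35,\,19]$ | 54 |
| 1-mean dependence | $[-18,\,22]$ | 40 |
| Assumptions 1–3, cell by cell | $[-9,\,9]$ | 18 |
| Assumptions 1–3, sharp | $[-5,\,7]$ | 12 |
| Assumptions 1–4, cell by cell | $[-5,\,0]$ | 5 |
| Assumptions 1–4, sharp | $[-3,\,0]$ | 3 |

*Notes:* The entries are exact and are derived in Section S.4.

### 5.2 Military Service

Corollary 3 can also be applied to published bounds. Impose Assumptions 1–3 with $\prec_1$ and $\underline\omega_k=o_k/\Lambda$, together with 1-mean dependence. For $c=1$, the argument for Corollary 3(ii) also covers the nonzero side of each end-cell interval. Each endpoint of Liu's ATT interval then lies at most $1-1/\Lambda$ times as far from the matching estimate as before. Additional discrete covariates are handled by conditioning on them.

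For the data of Angrist (1998), Liu's Table 1 reports three significant matching estimates of later earnings effects whose signs are lost at $c=1$.

| Group and year | Matching estimate | Bound on the other side of zero | Sign retained for |
|---|---|---|---|
| White, 1986 | $-557$ | $376$ | $\Lambda\le2.4$ |
| Nonwhite, 1986 | $721$ | $-53$ | $\Lambda\le14$ |
| Nonwhite, 1991 | $1{,}026$ | $-256$ | $\Lambda\le4.9$ |

This calculation is only illustrative. It treats the reported estimates as population values and presumes that the cell means are ordered, which I have not checked in the data.

## 6 Conclusion

Overlap and monotonicity in a binned covariate imply more than $c$-mean dependence records. A bias in one cell uses part of the gaps to its neighbors, and the requirement that these parts fit together gives the sharp joint set for the ATT and ATE. Ordered selection reduces its width in smooth designs from order $K^{-1}$ to order $K^{-2}$.

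Two questions remain. I have not developed inference for these sets. Also, when the outcome regressions are monotone within cells but selection is unordered, Corollary 4 establishes sharpness of the two marginal intervals only, and the joint set may be smaller than $T(\mathcal B)$.

# Supplementary Material

## S.1 Proofs for Section 2

**Proof of Lemma 1.** Drop the index $k$, and write $\mathrm E_d$ for expectation given $D=d$ and $W=k$.

*Validity.* By Bayes' rule, the law of $X$ among treated units in the cell has density $O(X)/o$ with respect to its law among untreated units. Define

$$
S_0:=O(X)/o-1,\qquad S_1:=1-o/O(X).
$$

Then $\mathrm E_d[S_d]=0$ and $-\beta_d\le S_d\le\alpha_d$. Assumption 1 gives $b_d=\mathrm E_1[\mu_d(X)]-\mathrm E_0[\mu_d(X)]$ and $\mu_d(X)=\mathrm E[Y\mid X,D=d]$. Hence,

$$
b_d=\mathrm E_d[S_d\,\mu_d(X)]=\mathrm E_d[S_dY].\tag{S.1}
$$

Now drop $d$ as well. For every $t$,

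$$
b=\mathrm E[S(Y-t)]\le\mathrm E[\alpha(Y-t)^++\beta(t-Y)^+].
$$

This proves the upper inequality in (2). The same argument for $-S$ proves the lower one.

Let $\overline\mu$ be the essential supremum of $\mu$ on the cell. If it is finite, then

$$
0\le\mathrm E[(S+\beta)(\overline\mu-\mu)]=\beta(\overline\mu-m)-b,\qquad 0\le\mathrm E[(\alpha-S)(\overline\mu-\mu)]=\alpha(\overline\mu-m)+b .
$$

Together with $\overline\mu\ge m$, these give $\overline\mu-m\ge r^\uparrow$. Replacing $\overline\mu-\mu$ by $\mu-\operatorname{ess\,inf}\mu$ gives the other half of (3).

*Sharpness.* If $l=o$ or $u=o$, then (2) forces $b_0=b_1=0$. Take $X$ constant on the cell and go to the last paragraph of the proof. Otherwise, let $q_d:=\beta_d/(\alpha_d+\beta_d)$. Direct calculation gives

$$
q_0=\frac{o-l}{u-l},\qquad q_1=\frac uo\,q_0,\qquad 1-q_1=\frac lo\,(1-q_0).\tag{S.2}
$$

Within treatment group $d$, write $Y=Q(U)$, where $Q$ is the observed quantile function and $U$ is uniform on $(0,1)$. Let $I^+:=\mathbb I\{U>1-q\}$, $I^-:=\mathbb I\{U\le q\}$, and $S^\pm:=(\alpha+\beta)(I^\pm-q)$. Both $S^+$ and $S^-$ have mean zero and take the values $\alpha$ and $-\beta$.

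At $t=Q(1-q)$, we have $S^+(Y-t)=\alpha(Y-t)^++\beta(t-Y)^+$. Thus $\mathrm E[S^+Y]\ge\Phi(\alpha,\beta)$, and the validity argument gives the reverse inequality. Therefore,

$$
\Phi(\alpha,\beta)=\mathrm E[S^+Y]=(\alpha+\beta)\int_{1-q}^1\big(Q(v)-m\big)\,dv.\tag{S.3}
$$

In the same way, $\mathrm E[S^-Y]=-\Phi(\beta,\alpha)$.

By (2), some $\nu\in[0,1]$ satisfies $\nu\,\mathrm E[S^+Y]+(1-\nu)\,\mathrm E[S^-Y]=b$. Choose two points $x^H,x^L$ in the cell. Given $U$, set $X=x^H$ with probability $\nu I^++(1-\nu)I^-$, and set $X=x^L$ otherwise. Carry out this construction separately in the two treatment groups.

Then $X=x^H$ has probability $q_d$ in group $d$. By (S.2), $O(x^H)=u$ and $O(x^L)=l$. Consequently, $S_d=(\alpha_d+\beta_d)(\mathbb I\{X=x^H\}-q_d)$ and $\mathrm E_d[S_dY]=b_d$. Since $(\alpha_d+\beta_d)q_d=\beta_d$ and $(\alpha_d+\beta_d)(1-q_d)=\alpha_d$, this yields

$$
\mathrm E_d[Y\mid X=x^H]=m_d+b_d/\beta_d,\qquad \mathrm E_d[Y\mid X=x^L]=m_d-b_d/\alpha_d.\tag{S.4}
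$$

Finally, for a unit with $D=d$, set $Y(d)=Y$. Draw $Y(1-d)$ independently from the law of $Y$ given $X$ and $D=1-d$. Given $X$, the potential outcomes then have the same product law in both treatment groups, and they are integrable. By (S.1), the biases are $b_0$ and $b_1$. By (S.4), equality holds in (3). ∎

Formula (S.3) also holds when exactly one of $\alpha,\beta$ is zero. Together with $0\le\Phi\le(\alpha+\beta)\mathrm E|Y-m|$, it shows that $\Phi$ is continuous on $[0,\infty)^2$. It also gives, for $\alpha,\beta>0$,

$$
\Phi(\alpha,\beta)=\beta\big(\mathrm E[Y\mid U>1-q]-m\big)=\alpha\big(m-\mathrm E[Y\mid U\le1-q]\big).
$$

Hence, if $Y$ is unbounded in both directions,

$$
\Phi(a,1)\to\infty\quad\text{and}\quad\Phi(1,a)\to\infty\qquad\text{as }a\to\infty.\tag{S.5}
$$

## S.2 Proofs for Section 3

Widening the odds ranges raises every $\alpha_d(k)$ and $\beta_d(k)$. It therefore relaxes (2), lowers the spreads, and enlarges $\mathcal B(l,u)$. Moving a coordinate of $b$ toward zero also preserves (2) and (4).

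**Proof of Proposition 2.** Let $\mathcal R$ be the set of ranges with $\underline\omega_k\le l_k\le o_k\le u_k\le\overline\omega_k$ for all $k$ and $u_j\le l_k$ for all $j\prec k$. Define

$$
\mathcal U:=\{b\ge0\mid b\in\mathcal B(l,u)\text{ for some }(l,u)\in\mathcal R\}.
$$

I first show that the identified sets are $\mathcal B$ and $\mathcal U$, and then that $\mathcal U=\mathcal B^+$.

*Validity.* Suppose the odds lie in ranges $(l,u)$. Lemma 1(i) gives (2). For $j\prec k$, it combines with Assumption 3 to give

$$
m_d(j)+r_d^\uparrow(j)\le\operatorname*{ess\,sup}_{A_j}\mu_d\le\operatorname*{ess\,inf}_{A_k}\mu_d\le m_d(k)-r_d^\downarrow(k).
$$

Hence $b\in\mathcal B(l,u)$. For part (i), take $(l,u)=(\underline\omega,\overline\omega)$. For part (ii), let $l_k$ and $u_k$ be the essential infimum and supremum of $O$ on $A_k$. They enclose $o_k=\mathrm E[O(X)\mid D=0,W=k]$, and Assumptions 2 and 4 give $(l,u)\in\mathcal R$ and $b\ge0$.

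*Sharpness.* Let $b\in\mathcal B(l,u)$. Apply Lemma 1(ii) in each cell, and combine the cells using the observed law of $W$. The result reproduces the data, has bias vector $b$, and satisfies conditional independence given $X$. Equality in (3) and inequality (4) give Assumption 3. If $(l,u)=(\underline\omega,\overline\omega)$, Assumption 2 holds. If $(l,u)\in\mathcal R$ and $b\ge0$, Assumptions 2 and 4 hold.

The statements about treatment effects follow from (1). Since $\mathcal B$ is a product of two polytopes, $B(\mathcal B)$ is a rectangle and $T(\mathcal B)$ is a parallelogram.

*The recursion.* The conditions in step 2 of Definition 1 define a closed set of values of $u_k$. Indeed, $\Phi$ is continuous, and a positive bias forces $\alpha_d(k)>0$ wherever the first condition holds. A smallest solution thus exists whenever any solution does. If $b$ is admissible, the ranges produced by the recursion belong to $\mathcal R$, and step 2 gives (2) and (4). Hence $\mathcal B^+\subseteq\mathcal U$.

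Conversely, let $b\ge0$ belong to $\mathcal B(\tilde l,\tilde u)$ with $(\tilde l,\tilde u)\in\mathcal R$. I claim that the recursion completes step $k$ with $l_k\le\tilde l_k$ and $u_k\le\tilde u_k$. Suppose this holds for all earlier cells. Then

$$
l_k\le\max\{\underline\omega_k,\max_{j\prec k}\tilde u_j\}\le\tilde l_k\le o_k .
$$

So, for every $j\le k$, the value of $\beta_d(j)$ at $l_j$ is at least its value at $\tilde l_j$. Larger values of $\beta_d$ relax both conditions in step 2. Therefore $\tilde u_k$ satisfies these conditions, and $u_k\le\tilde u_k$. By induction, $b\in\mathcal B^+$.

*Compactness.* The set $\mathcal R$ is compact, and (2) bounds $b$. Consider a convergent sequence of feasible triples $(b,l,u)$. Inequality (2) passes to the limit by continuity. If a limiting bias is positive, its spreads converge, because the limiting $\alpha$ and $\beta$ are positive. If it is zero, its limiting spreads are zero. Thus (4) passes to the limit as well. Closure under lowering coordinates was noted before the proof. ∎

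**Proof of Corollary 3.** For (i), $c$-mean dependence restricts $b$ alone, so it intersects each identified set with $\mathcal C_c$. If $\prec$ is empty, only (2) remains. As $\underline\omega_k\to0$ and $\overline\omega_k\to\infty$, the pairs $(\alpha_0,\beta_0)$ and $(\alpha_1,\beta_1)$ tend to $(\infty,1)$ and $(1,\infty)$. By (S.5), the intervals in (2) eventually contain the sides of $\mathcal C_c$.

For (ii), inequality (4) for the pairs $(k,k+c)$ and $(k-c,k)$ gives

$$
r_d^\uparrow(k)\le\overline m_{d,c}(k)-m_d(k),\qquad r_d^\downarrow(k)\le m_d(k)-\underline m_{d,c}(k).
$$

A positive $b_0(k)$ equals $\beta_0(k)r_0^\uparrow(k)$, and a negative one equals $-\beta_0(k)r_0^\downarrow(k)$. A positive $b_1(k)$ equals $\alpha_1(k)r_1^\downarrow(k)$, and a negative one equals $-\alpha_1(k)r_1^\uparrow(k)$. Since $\beta_0(k)=\gamma_0(k)$ and $\alpha_1(k)=\gamma_1(k)$, the inclusion follows.

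If $C_{d,c}(k)$ is not a point, it has a nonzero endpoint, which $b_d(k)$ cannot reach. The corresponding extreme of $B_d$ over $\mathcal C_c$ requires every $b_d(j)$ to be at its endpoint, so it is not attained on $\mathcal B\cap\mathcal C_c$. Strictness follows because (1) is one-to-one in $(B_0,B_1)$. ∎

**Proof of Corollary 4.** For (i), let $b\ge0$ belong to $\mathcal B(l,u)$ with $(l,u)\in\mathcal R$. Set $s_0=\underline\omega$, $s_K=\overline\omega$, and $s_k=u_k$ otherwise. The ranges $[s_{k-1},s_k]$ contain $[l_k,u_k]$, so (2) and (4) hold for them. Taking $t_{d,k}=m_d(k)+r_d^\uparrow(k)$ gives $b_d(k)\le f_{d,k}$.

Conversely, the ranges $[s_{k-1},s_k]$ belong to $\mathcal R$, and $0\le b_d(k)\le f_{d,k}$ gives (2). For $j<k$, it also gives

$$
m_d(j)+r_d^\uparrow(j)\le t_{d,j}\le t_{d,k-1}\le m_d(k)-r_d^\downarrow(k),
$$

which is (4).

For (ii), nondecreasing $e^*$ and $\mu_d$ imply Assumptions 3 and 4, because (S.1) is then the covariance of two nondecreasing functions of $X$. For $b\in\mathcal B^+$, choose $x^L<x^H$ in every cell in the sharpness construction. By (S.4), the functions $e^*$, $\mu_0$, and $\mu_1$ are nondecreasing on the support of $X$. They extend to nondecreasing step functions.

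Now consider $\mathcal B$. Setting coordinates to zero preserves membership, so each $B_d$ has a nonnegative maximizer and a nonpositive minimizer. By scaling these, every value in the ATT or ATE interval is attained by some $b\ge0$ or some $b\le0$. Choose $x^L<x^H$ in the first case and $x^H<x^L$ in the second. By (S.4), both outcome regressions are nondecreasing.

For (iii), part (i) allows us to take $b_1=0$. Write $m:=m_0$, $t_k:=t_{0,k}$, and $v_k:=o_kb_0(k)$. For a binary outcome, $\Phi_{0,k}(\alpha,\beta)=\min\{\alpha m(k),\beta(1-m(k))\}$. These two terms supply the omitted terms of (5), with $t_0\in[0,m(1)]$ and $t_K\in[m(K),1]$, and are otherwise redundant. Thus $b_0$ is feasible exactly when some cut points satisfy, for all $k$,

$$
v_k\le(s_k-o_k)\big(m(k)-t_{k-1}\big),\qquad v_k\le(o_k-s_{k-1})\big(t_k-m(k)\big).\tag{S.6}
$$

These inequalities split into two systems with no common variable. One involves $s_0,t_1,s_2,\dots$, and the other involves $t_0,s_1,t_2,\dots$. In either system, let $\delta_i$ be the length of the $i$th gap, and let $z_i\in[0,\delta_i]$ be the distance of its cut point from the lower end. The system becomes

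$$
v_k\le(\delta_{k-1}-z_{k-1})\,z_k,\qquad k=1,\dots,K.\tag{S.7}
$$

The $\delta_i$ form the diagonal of one of the two matrices. If (S.7) holds, that matrix is a nonnegative diagonal matrix plus the positive semidefinite blocks

$$
\begin{pmatrix}\delta_{k-1}-z_{k-1}&\sqrt{v_k}\\ \sqrt{v_k}&z_k\end{pmatrix}
$$

placed in rows and columns $k-1$ and $k$. It is therefore positive semidefinite.

Conversely, suppose the matrix is positive semidefinite. Gaussian elimination produces the pivots $\delta_k-z_k\ge0$, where $z_0=0$ and $z_k=v_k/(\delta_{k-1}-z_{k-1})$. A zero pivot forces the next $v_k$ to vanish, and then $z_k=0$. These $z_k$ satisfy (S.7). ∎

The remaining proofs use the quantities $\overline b_d(k)$ defined in Section 4.

**Lemma S.1 (Nonadjacent cells).** In the setting of Section 3.3, every $b\in\mathcal B^+$ satisfies $b_d(k)\le\overline b_d(k)$. If $J$ is a set of cells with no two adjacent, then $b_d(k)=\overline b_d(k)\,\mathbb I\{k\in J\}$, $d=0,1$, defines an element of $\mathcal B^+$.

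**Proof.** The function $f_{d,k}$ is nondecreasing in $s_k$ and $t_{d,k}$ and nonincreasing in $s_{k-1}$ and $t_{d,k-1}$. This proves the first claim. Each gap borders at most one cell in $J$. Give the whole gap to that cell and apply Corollary 4(i). ∎

**Proof of Proposition 5.** Let $x_k$ be the midpoint of bin $k$. All remainders below are uniform in $k$. The density of $X$ given $D=d$ and $W=k$ is $K(1+o(1))$ on the bin, and $e^*$ and $\mu_d$ are linear there up to $o(1/K)$. Hence,

$$
p_{1-d}(k)=\frac{w_d(x_k)+o(1)}K,\qquad m_d(k)=\mu_d(x_k)+o(1/K),\qquad \log o_k=\log O(x_k)+o(1/K).\tag{S.8}
$$

Let $\Phi^\varepsilon_d$ be the function $\Phi$ computed from the law of $\varepsilon_d$. Conditioning on $X$ gives

$$
\Phi_{d,k}(\alpha,\beta)\ge\Phi_d^\varepsilon(\alpha,\beta)\ge\min\{\alpha,\beta\}\,\Phi_d^\varepsilon(1,1),\qquad\Phi_d^\varepsilon(1,1)>0.\tag{S.9}
$$

Fix $d$ and suppress it, writing $p(k):=p_{1-d}(k)$.

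For (i), each endpoint of $C_{d,c}(k)$ has absolute value $(c\mu'(x_k)+o(1))/K$, except in $2c$ end cells where it is $O(1/K)$. Multiplying by $p(k)$ and summing proves the claim.

For (ii), evaluate $\alpha(k)$ and $\beta(k)$ at the overlap bounds. They are bounded away from zero and infinity. For either $d$,

$$
\kappa_k:=\frac{\alpha(k)\beta(k)}{\alpha(k)+\beta(k)}=\frac{(\overline\omega-o_k)(o_k-\underline\omega)}{o_k(\overline\omega-\underline\omega)}=\kappa(x_k)+o(1).
$$

To bound the maximum of $B_d$, take $b\ge0$ in $\mathcal B$. For $K\ge2c$, each cell appears in one of the constraints

$$
\frac{b(k)}{\beta(k)}+\frac{b(k+c)}{\alpha(k+c)}\le m(k+c)-m(k)=\frac{c\mu'(x_k)+o(1)}K,\qquad k\le K-c .
$$

So every $b(k)$ is $O(1/K)$, and the $2c$ end cells contribute $O(K^{-2})$ to $B_d$. Multiply the $k$th constraint by $p(k)\kappa_k$ and sum. Since $\kappa_k(1/\alpha(k)+1/\beta(k))=1$, each interior $b(k)$ receives the coefficient $p(k)(1+o(1))$. Thus $KB_d\le\tilde a_d+o(1)$.

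For the reverse inequality, fix $\delta\in(0,1)$ and set $b(k)=(1-\delta)c\,\kappa_k\mu'(x_k)/K$. By (S.9), inequality (2) holds for large $K$. With $q_k:=\beta(k)/(\alpha(k)+\beta(k))$, the left side of (4) is

$$
\frac{(1-\delta)c}{K}\big[(1-q_j)\mu'(x_j)+q_k\mu'(x_k)\big].
$$

Fix an integer $M>2c\max\mu'/\min\mu'$. If $c\le k-j\le M$, this expression is $(1-\delta+o(1))c\mu'(x_j)/K$, which is eventually below $m(k)-m(j)$. If $k-j>M$, it is at most $2c\max\mu'/K$, which is eventually below $m(j+M)-m(j)\le m(k)-m(j)$. So $b$ is feasible for large $K$, and $KB_d\to(1-\delta)\tilde a_d$. Let $\delta\to0$. The minimum of $B_d$ is handled by exchanging $\alpha$ and $\beta$. Since $B(\mathcal B)$ is a rectangle, (ii) follows.

For (iii), first let $c=1$. Let $\overline\alpha(k)$ and $\overline\beta(k)$ be evaluated at the range $[o_{k-1},o_{k+1}]$. By (S.8), both equal $(h(x_k)+o(1))/K$, except that $\overline\beta(1)$ and $\overline\alpha(K)$ have positive limits. By (S.9), the $\Phi$ term of (5) does not bind in interior cells for large $K$. Hence,

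$$
\overline b(k)=\frac{h(x_k)\mu'(x_k)+o(1)}{K^2},\qquad2\le k\le K-1 .
$$

In the two end cells, homogeneity, (S.5), and (S.9) give $K\Phi_{d,k}(\overline\alpha(k),\overline\beta(k))\to\infty$. For large $K$, therefore,

$$
\overline b(1)=\overline\beta(1)\big(m(2)-m(1)\big),\qquad\overline b(K)=\overline\alpha(K)\big(m(K)-m(K-1)\big).
$$

Substituting the overlap bounds shows that $K^2p(1)\overline b(1)$ and $K^2p(K)\overline b(K)$ converge to the second and third terms of $H_d$.

Let $b\in\mathcal B^+$. For $2\le k\le K-2$, inequality (4) implies

$$
b(k)+b(k+1)\le\max\{\overline\beta(k),\overline\alpha(k+1)\}\big(m(k+1)-m(k)\big)=\frac{h(x_k)\mu'(x_k)+o(1)}{K^2}.
$$

Multiply by $p(k)/2$ and sum. Cells $3,\dots,K-2$ receive the coefficients $p(k)(1+o(1))$, and cells $2$ and $K-1$ contribute only $O(K^{-3})$ to $B_d$. Adding the two end cells gives $K^2B_d\le H_d+o(1)$, uniformly over $\mathcal B^+$.

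Now apply Lemma S.1 with $J$ consisting of $K$ and the odd cells $k\le K-2$. This single vector gives $K^2B_d\to H_d$ for both $d$. Since $\mathcal B^+$ is closed under lowering coordinates, the Hausdorff limit follows.

For general $c$, the set $\mathcal B^+$ contains the set for $c=1$, which gives the lower bound on its order. In a cell with $c<k\le K-c$, every range in $\mathcal R$ has $l_k\ge o_{k-c}$, so $\beta(k)=O(1/K)$. Inequality (4) then gives $b(k)=O(K^{-2})$. In each of the $2c$ end cells, it gives $b(k)=O(1/K)$. Hence $B_d=O(K^{-2})$.

Finally, under the true distribution, $S_d=h(x_k)(X-x_k)+o(1/K)$ on bin $k$, and the conditional variance of $X$ is $(1+o(1))/(12K^2)$. By (S.1), $b_d(k)=(h(x_k)\mu_d'(x_k)+o(1))/(12K^2)$. Summing gives the last statement. ∎

## S.3 Proofs for Section 4

**Proof of Proposition 6.** For (i), the first claim of Lemma S.1 gives $V\le\overline V$. Apply its second claim to the odd cells and to the even cells. The two resulting values sum to $\overline V$, so one of them is at least $\overline V/2$.

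For (ii), Corollary 4(i) shows that $V$ is the maximum of $\sum_{d,k}\lambda_dp_{1-d}(k)f_{d,k}$ over all cut points. By monotonicity, we may take $s_0=\underline\omega$ and $s_K=\overline\omega$. Hence $V_n\le V$.

Take optimal cut points, and let $\nu:=n/(n+1)$. If a cut point lies at a fraction $\xi\in[(i-1)/n,i/n]$ of its gap, move it to $\xi'=i/(n+1)$. Then $\xi'\ge\nu\xi$ and $1-\xi'\ge\nu(1-\xi)$. Every outcome distance and every log-odds distance thus retains at least the fraction $\nu$ of its length.

Each $\alpha_d(k)$ or $\beta_d(k)$ that changes has the form $1-\exp(-z)$ or $\exp(z)-1$, where $z\in[0,L]$ is a log-odds distance. Concavity gives $1-\exp(-\nu z)\ge\nu(1-\exp(-z))$. Multiplying by $\exp(\nu z)$ gives

$$
\exp(\nu z)-1\ge\nu\exp\big(-(1-\nu)L\big)\big(\exp(z)-1\big).
$$

Since $\Phi$ is monotone and homogeneous, each $f_{d,k}$ retains at least the fraction $\nu^2\exp(-L/(n+1))$ of its value. This proves the upper inequality.

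The $k$th term of the objective depends only on the states $z_{k-1}$ and $z_k$, where $z_k:=(s_k,t_{0,k},t_{1,k})$. With $G_0:=0$, the recursion

$$
G_k(z_k):=\max_{z_{k-1}}\Big\{G_{k-1}(z_{k-1})+\sum_d\lambda_d\,p_{1-d}(k)\,f_{d,k}\Big\}
$$

ends at $G_K=V_n$. Each state takes at most $n^3$ values, or $n^2$ when $\lambda_1=0$, which gives the stated counts. ∎

## S.4 Calculations for Section 5

In Section 5.1, put $v_k:=24\,o_kb_0(k)$. Then $\tau_{\rm ATT}-\theta_{\rm ATT}=-\sum_kv_k/150$. At the overlap bounds, $o_k\alpha_0(k)=(6-k)/4$ and $o_k\beta_0(k)=k/4$.

*Assumptions 1–2.* Inequality (2) reads $-\min\{k^2,(6-k)^2\}\le v_k\le k(6-k)$. The endpoints sum to $-19$ and $35$.

*1-mean dependence.* The upper endpoints of $v_k$ are $(3,4,5,6,0)$, and the lower endpoints are $-(0,4,5,6,7)$. They sum to $18$ and $-22$.

*Assumptions 1–3.* One cell at a time, $|v_k|\le\min\{k,6-k\}$, and these bounds sum to $9$. Jointly, for $v\ge0$, inequality (4) gives

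$$
v_1+\frac{v_2}4\le1,\qquad\frac{v_2}2+\frac{v_3}3\le1,\qquad\frac{v_3}3+\frac{v_4}2\le1,\qquad\frac{v_4}4+v_5\le1 .
$$

The weights $(1,\frac32,\frac32,1)$ give $\sum_kv_k\le5$, with equality at $v=(1,0,3,0,1)$.

For $y:=-v\ge0$, inequalities (2) and (4) give

$$
y_1\le1,\quad\frac{y_1}5+\frac{y_2}2\le1,\quad\frac{y_2}4+\frac{y_3}3\le1,\quad\frac{y_3}3+\frac{y_4}4\le1,\quad\frac{y_4}2+\frac{y_5}5\le1,\quad y_5\le1 .
$$

The weights $(\frac34,\frac54,\frac32,\frac32,\frac54,\frac34)$ give $\sum_ky_k\le7$, with equality at $y=(1,\frac85,\frac95,\frac85,1)$. Both extremal vectors satisfy (2).

*Assumptions 1–4.* Every odds gap is $1/4$ and every outcome gap is $1/6$. By (S.6), $0\le v_k\le1$ and $v_k+v_{k+1}\le1$. The cell-by-cell bounds sum to $5$. Jointly, $\sum_kv_k\le3$, and Lemma S.1 attains this value with $J=\{1,3,5\}$.

In Section 5.2, a matching estimate $\theta$ with a bound $\tau$ on the other side of zero keeps its sign if $(1-1/\Lambda)|\tau-\theta|<|\theta|$, that is, if $\Lambda<|\tau-\theta|/|\tau|$. The three thresholds are $933/376$, $774/53$, and $1282/256$.
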